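\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage[algosection,algoruled,vlined]{algorithm2e}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Randomized LU Decomposition with Sparse Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized algorithm is given for a low rank LU decomposition whose factors are about as sparse as the input. For a large $m\times n$ matrix $A$ of rank above $r$, it returns triangular factors of rank $\Oh(r/\eps)$ whose Frobenius error is at most $1+\eps$ times the best rank $r$ error. The running time is $\Oh(\nnz(A)+m+n)+\poly(r/\eps)$, so the term $(m+n)\poly(r)$ of earlier algorithms disappears. For products of two factors of arbitrary shape, sparsity is shown to have a sharp threshold at rank $2r$. For rank exactly $r$, where dense factors cannot be avoided, the term $(m+n)r^{\omega-1}/\eps$ in the best known running time is reduced to $(m+n)r^{1+\gamma}/\eps$ for every fixed $\gamma>0$.
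\end{abstract}

\section{Introduction}

A low rank decomposition replaces an $m\times n$ matrix $A$ by a product of two thin matrices. We call their common dimension the \emph{width} of the product. When $A$ is sparse, the decomposition can be much larger than $A$ itself. Dense factors of width $r$ hold $(m+n)r$ numbers, whereas the number $\nnz(A)$ of non-zeros of $A$ may be $\Oh(m+n)$. The work spent on the factors then dominates the running time.

Let $\Delta_r$ be the Frobenius distance from $A$ to the matrices of rank at most $r$. Clarkson and Woodruff \cite{CW} reached the error $(1+\eps)\Delta_r$ in time $\Oh(\nnz(A))+(m+n)\poly(r/\eps)$ by means of sparse random projections. Aizenbud, Shabat and Averbuch \cite{ASA} used such projections for the LU decomposition. Their main theorem gives triangular factors of width $\Oh(r\log r)$ with error $\Oh(\Delta_r)$, where the constant obtained in the proof grows with the size of $A$. Their running time is $\Oh(\nnz(A))+(m+n)r^2\log^{\Oh(1)}r$. Other sketches and sampling schemes are analyzed in \cite{NN,CMM,CEMT,Hei}. Among the algorithms known to us, the smallest coefficient of $m+n$ is that of Chepurko, Clarkson, Kacham and Woodruff \cite[Theorem 1.3]{CCKW}. For $r=\max(m,n)^{\Omega(1)}$, they obtain width $r$ and error $(1+\eps)\Delta_r$ in time
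\begin{equation}\label{eq:known}
\Oh\big(\nnz(A)+(m+n)(r^{\omega-1}+r^{1.01})/\eps\big)+\poly(r/\eps),
\end{equation}
where $\omega$ is the exponent of matrix multiplication.

Sparsity is known to survive in products of \emph{three} matrices, such as CUR decompositions \cite{DMM,BW}. Two-sided sketching finds a product of this kind in time $\Oh(\nnz(A)+m+n)+\poly(r/\eps)$ \cite{ACW}. Its middle factor is dense, however, and multiplying it into either neighbor destroys the sparsity. Two sparse factors are sought in \cite{ZZS}, and in \cite{WY} when the approximation to be matched has sparse factors itself. Low rank LU methods designed for sparse input appear in \cite{AG,GCD}. We know of no earlier result that combines relative error for general sparse matrices with two factors whose size is proportional to that of the input.

Such a result is proved here. Let $k=\Oh(r/\eps)$ be the width, and assume that $\rank A>r$ and $\min(m,n)\ge k^2$. Theorem \ref{thm:main} computes permutations $P,Q$ and triangular factors $L,U$ such that, with probability at least $1-\delta$,
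\begin{equation}
\|LU-PAQ\|_F\le(1+\eps)\Delta_r,\qquad \nnz(L)+\nnz(U)\le3\nnz(A)+\Oh(rk^2/\eps),
\end{equation}
in time
\begin{equation}\label{eq:new}
\Oh(\nnz(A)+m+n)+\poly\big(r/(\eps\delta)\big).
\end{equation}
Width $6r$ already gives error $1.5\Delta_r$. This improves the width and the error of \cite{ASA}, and it removes the middle term of \eqref{eq:known}. As in \eqref{eq:known}, the last term is not optimized, so the gain in time concerns matrices that are large compared with $r/\eps$. For fixed $\eps$, the size condition asks for order $r^2$ rows and columns, as the embeddings in \cite{ASA} do.

Three further results describe how sparsity depends on the width.
\begin{enumerate}
\item If the factors need not be triangular, both assumptions on $A$ can be dropped. For any fixed $c>0$, width $(2+c)r$ then gives sparse factors and error $\Oh(\Delta_r)$ (Theorem \ref{thm:two}). Width $(2-c)r$ can force $\Omega((m+n)r)$ non-zeros, whatever approximation factor is allowed (Theorem \ref{thm:threshold}).
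\item For every $A$, an LU decomposition of width exactly $r$ and error $(1+\eps)\Delta_r$ takes time $\Oh(\nnz(A)+(m+n)r^{1+\gamma}/\eps)+\poly(r/\eps)$ for any fixed $\gamma>0$ (Theorem \ref{thm:exact}). For fixed $\eps$, the middle term is optimal up to the factor $r^\gamma$.
\item As $\eps\to0$, the width that sparse factors need is $r^2$ up to logarithmic factors (Theorem \ref{thm:accuracy}).
\end{enumerate}

Section \ref{sec:prelim} collects the known tools. Section \ref{sec:lu} develops the algorithms together with their error and cost. Section \ref{sec:lower} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

All matrices are real. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral and Euclidean norms, and $B^\dagger$ for the pseudoinverse. The Frobenius distance from $B$ to the matrices of rank at most $r$ is $\Delta_r(B)$, and $\Delta_r=\Delta_r(A)$. A rectangular matrix is lower (upper) triangular if it vanishes above (below) its main diagonal. Sparse matrices are stored as lists of non-zeros. Arithmetic is exact and has unit cost, and an SVD is charged a polynomial in the dimensions of its argument.

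If the submatrices $B_1,\dots,B_q$ partition the entries of $B$, then
\begin{equation}\label{eq:super}
\sum_{i=1}^q\Delta_r(B_i)^2\le\Delta_r(B)^2,
\end{equation}
because every submatrix of a best rank $r$ approximation of $B$ has rank at most $r$.

\subsection{Sparse Embedding Matrices}

A sparse embedding matrix (SEM) $S$ has independent columns, each holding one random sign in a uniformly random row. The products $SB$ and $BS^T$ are computed in time linear in $\nnz(B)$ and the dimensions. No row of $BS^T$ has more non-zeros than the same row of $B$. For $0<\eta,\delta_0\le1/2$, put
\[
\ell(h)=\big\lceil200h^2/(\eta^2\delta_0)\big\rceil .
\]
Part (a) of the next lemma comes from \cite{CW,NN} and part (b) from \cite{CEMMP}. A proof is included to fix the parameters.

\begin{lemma}\label{lem:sem}
Let $S$ be an SEM with $\ell(h)$ rows. For fixed matrices $B$ and $C$ with $\rank C\le h$, each of the following holds with probability at least $1-\delta_0$.
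\begin{enumerate}
\item[(a)] $\|SCx\|_2^2=(1\pm\eta)\|Cx\|_2^2$ for all $x$, and
\[
\|C(SC)^\dagger SB-CC^\dagger B\|_F^2\le\eta\|B-CC^\dagger B\|_F^2 .
\]
\item[(b)] $\|(I-\Pi)BS^T\|_F^2=(1\pm\eta)\|(I-\Pi)B\|_F^2$ for all orthogonal projections $\Pi$ of rank at most $h$. In particular, $\Delta_r(BS^T)^2=(1\pm\eta)\Delta_r(B)^2$ for $r\le h$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $M=S^TS-I$ has zero diagonal. Its entries above the diagonal are centered and uncorrelated, with variance $1/\ell(h)$. Hence $\E(\tr MN)^2\le2\|N\|_F^2/\ell(h)$ for every $N$. Let $\theta=\eta/(5h)$. By Markov's inequality, for fixed $X,Y$ each of the bounds
\begin{equation}\label{eq:amm}
\|X^TMY\|_F\le\theta\|X\|_F\|Y\|_F,\qquad|\tr X^TMX|\le\theta\|X\|_F^2
\end{equation}
fails with probability at most $2/(\ell(h)\theta^2)\le\delta_0/4$.

(a) Let $V$ be an orthonormal basis of the range of $C$, and let $E=B-VV^TB$. The bound $\|V^TMV\|_F\le\theta h\le\eta$ gives the first claim. Since $V^TE=0$, the matrix on the left of the second claim equals $V(I+V^TMV)^{-1}V^TME$. By \eqref{eq:amm}, its squared norm is at most $4\theta^2h\|E\|_F^2\le\eta\|E\|_F^2$.

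(b) Let $V$ hold the $h$ leading right singular vectors of $B$, or all of them if there are fewer. Put $E=B-BVV^T$, $F=(I-\Pi)BV$ and $c=\|(I-\Pi)B\|_F^2$. Both $\|E\|_F^2$ and $\|F\|_F^2$ are at most $c$, and
\[
\|(I-\Pi)BS^T\|_F^2-c=\tr(FV^TMVF^T)+2\tr(FV^TME^T)+\tr(EME^T)-\tr(\Pi EME^T).
\]
Four instances of \eqref{eq:amm}, none of which involves $\Pi$, bound the absolute value of the right side by $\theta(h+2\sqrt h+1+\sqrt h)c\le\eta c$.
\end{proof}

\subsection{Column Selection, Sampling and Rectangular Products}

\begin{theorem}[Guruswami and Sinop \cite{GS}]\label{thm:gs}
Let $D$ have at least $h\ge r$ columns. A deterministic polynomial time algorithm finds a submatrix $C$ made of $h$ columns of $D$ such that
\[
\|D-CC^\dagger D\|_F^2\le\frac{h+1}{h-r+1}\,\Delta_r(D)^2 .
\]
\end{theorem}

The remaining two results are needed only in Section \ref{sec:exact}.

\begin{theorem}[Leverage score sampling; see \cite{DMM,DMMS,Woo}]\label{thm:lev}
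Given $W\in\R^{p\times r}$, one can draw in polynomial time a matrix $R$ with $q=\Oh(r\log(2r)+r/\eta)$ rows and one non-zero per row that has the following property. For every fixed $B$, with probability at least $0.99$,
\[
\|W(RW)^\dagger RB-B\|_F^2\le(1+\eta)\|WW^\dagger B-B\|_F^2 .
\]
\end{theorem}

\begin{theorem}[Lotti and Romani \cite{LR}]\label{thm:lr}
For every $\gamma>0$ there is an integer $c$ such that an $r^c\times r$ matrix can be multiplied by an $r\times r$ matrix in $\Oh(r^{c+1+\gamma})$ operations.
\end{theorem}

By cutting it into blocks of $r^c$ rows, any $N\times r$ matrix is thus multiplied by an $r\times r$ matrix in $\Oh(Nr^{1+\gamma})+\poly(r)$ operations.

\section{Randomized LU with Sparse Factors}\label{sec:lu}

In \cite{ASA}, the sparse projection of $A$ is compressed further by a subsampled Fourier transform, which makes it dense. We keep a few of its columns instead. This gives a sparse left factor and a dense right factor. A dense right factor is affordable on the columns of $A$ that have many non-zeros. On the other columns the two sides exchange roles, and the left factor becomes dense. The main observation is that this dense part can be confined to a number of rows that does not depend on $m$ or $n$. Splitting by non-zero counts is familiar from sparse matrix multiplication \cite{YZ}.

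Fix integers $h\ge r\ge1$ and numbers $0<\eps,\delta<1$, and set
\[
\eta=\frac{\eps}{20},\qquad\delta_0=\frac\delta8,\qquad l=\ell(h),\qquad\beta=\frac{h+1}{h-r+1}.
\]
When a matrix has fewer rows or columns than a step asks for, all of them are taken.

A matrix of rank $r$ with at most $s$ non-zeros per row has at most $rs$ non-zero columns. The following robust form of this fact holds for matrices of any rank.

\begin{lemma}\label{lem:light}
Let $B$ have at most $s\ge1$ non-zeros in each row. Let $B^{(t)}$ be obtained by deleting the $t$ columns of $B$ of largest norm. Then
\[
\|B^{(rs)}\|_F\le\Delta_r(B),\qquad\text{and}\qquad r\|B^{(t)}\|_2^2\le\eta\,\Delta_r(B)^2\quad\text{for }t\ge2rs/\eta .
\]
\end{lemma}

\begin{proof}
Order the columns so that their norms are $c_1\ge c_2\ge\cdots$, and continue this sequence by zeros. The Cauchy--Schwarz inequality in each row gives
\begin{equation}\label{eq:cs}
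\|Bx\|_2^2\le s\sum_{i,j}B_{ij}^2x_j^2=s\sum_jc_j^2x_j^2 .
\end{equation}
Obtain $B'$ by shrinking the first $rs$ columns of $B$ to norm $c_{rs}$. This is a multiplication by a contraction, so no singular value increases. Applying \eqref{eq:cs} to $B'$ gives $\|B'\|_2^2\le sc_{rs}^2$. Therefore
\[
\Delta_r(B)^2\ge\Delta_r(B')^2\ge\|B'\|_F^2-r\|B'\|_2^2\ge\sum_{j>rs}c_j^2,
\]
which is the first claim. It implies $(t-rs)c_{t+1}^2\le\Delta_r(B)^2$. As $t-rs\ge rs/\eta$, applying \eqref{eq:cs} to $B^{(t)}$ yields $r\|B^{(t)}\|_2^2\le rsc_{t+1}^2\le\eta\Delta_r(B)^2$.
\end{proof}

The next lemma makes one of the two factors sparse.

\begin{lemma}\label{lem:one}
For $B\in\R^{m\times p}$, one can compute $C\in\R^{m\times h}$ and $Z\in\R^{h\times p}$ in $\Oh(\nnz(B)+m+phl)+\poly(l)$ operations such that no row of $C$ has more non-zeros than the same row of $B$, and with probability at least $1-3\delta_0$,
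\[
\|B-CZ\|_F^2\le(1+6\eta)\beta\,\Delta_r(B)^2 .
\]
\end{lemma}

\begin{proof}
Draw independent SEMs $S_1,S_2,S_3$ with $l$, $\ell(l)$ and $l$ rows. Form $D=BS_1^T$. Select $h$ columns of $S_2D$ by Theorem \ref{thm:gs}, and let $C$ consist of the same columns of $D$. Put $Z=(S_3C)^\dagger S_3B$. The rows of $C$ are as sparse as claimed because those of $D$ are. The selection acts on an $\ell(l)\times l$ matrix and costs $\poly(l)$. The last product costs $\Oh(phl)$, and the embeddings are applied in linear time.

Use Lemma \ref{lem:sem}(b) for $S_1$ and $B$, and Lemma \ref{lem:sem}(a) for $S_2$ and the range of $D$. With $W=(S_2C)^\dagger S_2D$,
\[
\|B-CC^\dagger B\|_F^2\le\frac{\|D-CC^\dagger D\|_F^2}{1-\eta}\le\frac{\|S_2(D-CW)\|_F^2}{(1-\eta)^2}\le\frac{\beta\Delta_r(S_2D)^2}{(1-\eta)^2}\le\frac{(1+\eta)^2}{(1-\eta)^2}\beta\Delta_r(B)^2 .
\]
The matrix $S_3$ is independent of $C$. Lemma \ref{lem:sem}(a) and the Pythagorean theorem therefore give $\|B-CZ\|_F^2\le(1+\eta)\|B-CC^\dagger B\|_F^2$. Finally, $(1+\eta)^3/(1-\eta)^2\le1+6\eta$ for $\eta\le1/20$.
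\end{proof}

Together, the two lemmas make both factors sparse.

\begin{theorem}\label{thm:two}
For every $A\in\R^{m\times n}$, one can compute $X\in\R^{m\times2h}$ and $Y\in\R^{2h\times n}$ in $\Oh(\nnz(A)+m+n)+\poly(l)$ operations such that:
\begin{enumerate}
\item No row of $X$ has more non-zeros than the same row of $A$.
\item With at most $\lceil4rh/\eta\rceil$ exceptions, no column of $Y$ has more non-zeros than the same column of $A$.
\item With probability at least $1-6\delta_0$, $\|A-XY\|_F^2\le(1+8\eta)\beta\Delta_r^2$.
\end{enumerate}
In particular, $\nnz(X)+\nnz(Y)\le2\nnz(A)+\Oh(rh^2/\eps)$.
\end{theorem}

\begin{proof}
Call a row of $A$ \emph{thin} if it has at most $2h$ non-zeros, and \emph{thick} otherwise. Let $s=hl$. Let $J$ consist of all columns with more than $s$ non-zeros, together with the $\lceil4rh/\eta\rceil$ columns whose restrictions to the thin rows have the largest norms. Let $\mathcal I$ consist of the $\lceil2rs/\eta\rceil$ thick rows whose restrictions to the complement $J^c$ have the largest norms. Partition $A$ into
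\begin{align*}
B_1&=A(\text{all rows},J),&B_2&=A(\mathcal I,J^c),\\
B_3&=A(\text{thin rows},J^c),&B_4&=A(\text{thick rows outside }\mathcal I,J^c).
\end{align*}
Lemma \ref{lem:one} gives approximations $B_1\approx C_1Z_1$ and $B_2^T\approx C_2Z_2$. Extend $Z_2^T$ by zero rows outside $\mathcal I$ to an $m\times h$ matrix $\bar Z$. With the columns of $J$ listed first, define
\[
X=\begin{pmatrix}C_1&\bar Z\end{pmatrix},\qquad Y=\begin{pmatrix}Z_1&0\\0&C_2^T\end{pmatrix}.
\]
Thus $XY$ approximates $B_3$ and $B_4$ by zero.

\emph{Sparsity.} A thin row of $X$ has non-zeros only in $C_1$, so Lemma \ref{lem:one} applies to it. A thick row of $X$ has only $2h$ entries. This proves the first claim. The columns of $Y$ in $J^c$ are again covered by Lemma \ref{lem:one}. A column of $Y$ in $J$ has at most $h\le s$ non-zeros, so it can be an exception only if it was selected for its norm.

\emph{Error.} Lemma \ref{lem:light}, applied to the submatrix of thin rows, gives $r\|B_3\|_2^2\le\eta\Delta_r^2$. The submatrix $A(\text{thick rows},J^c)$ has at most $s$ non-zeros per column. The same lemma, applied to its transpose, gives $r\|B_4\|_2^2\le\eta\Delta_r^2$. Hence for $i=3,4$,
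\[
\|B_i\|_F^2\le\Delta_r(B_i)^2+r\|B_i\|_2^2\le\Delta_r(B_i)^2+\eta\Delta_r^2 .
\]
If both calls to Lemma \ref{lem:one} succeed, then \eqref{eq:super} and $\beta\ge1$ give
\[
\|A-XY\|_F^2\le(1+6\eta)\beta\sum_{i=1}^4\Delta_r(B_i)^2+2\eta\Delta_r^2\le(1+8\eta)\beta\Delta_r^2 .
\]

\emph{Cost.} The counts, the norms and the selection of $\mathcal I$ and $J$ take linear time. The terms $phl$ in the two calls are $|J|s\le\nnz(A)+\poly(l)$ and $|\mathcal I|s\le\poly(l)$.
\end{proof}

It remains to make the factors triangular. Gaussian elimination on $X$ and $Y$ would fill them in, so the elimination is kept inside a narrow border of $A$. Two devices from sparse direct solvers are borrowed for this. The pivot rows and columns are chosen for their sparsity, following Markowitz \cite{Mar}, and vanishing pivots are perturbed, as in static pivoting \cite{LD}.

\begin{algorithm}[H]
\caption{Randomized LU Decomposition with Sparse Factors}\label{alg:lu}
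\textbf{Input:} $A\in\R^{m\times n}$; integers $h\ge r$; $\eps,\delta\in(0,1)$.\\
\textbf{Output:} Permutations $P,Q$ and triangular factors $L,U$ of width $k=2h+2r$.
\begin{algorithmic}[1]
\STATE Let $P,Q$ move the $k$ rows and the $k$ columns with the fewest non-zeros to the front. Write $PAQ=\left(\begin{smallmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{smallmatrix}\right)$ with $A_{11}\in\R^{k\times k}$, and put $T=(A_{11}\ \ A_{12})$.
\STATE Compute $A_{22}\approx XY$ by Theorem \ref{thm:two}.
\STATE Let $W_1,W_2\in\R^{k\times r}$ hold $r$ leading orthonormal eigenvectors of $TT^T$ and of $A_{21}^TA_{21}$. Set
\[
L=\begin{pmatrix}W_1&0&0\\0&A_{21}W_2&X\end{pmatrix},\qquad
U=\begin{pmatrix}W_1^TA_{11}&W_1^TA_{12}\\W_2^T&0\\0&Y\end{pmatrix}.
\]
\STATE Draw SEMs $S,S'$ with $l$ rows and put $\mu=\frac12\Delta_r(SAS'^T)$. If $\mu=0$, report failure.
\STATE Add $\tau$ to the main diagonals of $L$ and $U$. Here $0<\tau\le\min\{1,\eta\mu/(\|L\|_F+\|U\|_F+k)\}$ is chosen so that the leading $2r\times2r$ blocks $F$ of $L$ and $G$ of $U$ become invertible.
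\STATE Factor $P_0FG=L_0U_0$ with partial pivoting, and put $N=GU_0^{-1}$. Multiply the first $2r$ columns of $L$ by $N$ on the right, and the first $2r$ rows of $U$ by $N^{-1}$ on the left. Apply $P_0$ to the first $2r$ rows of $L$ and of $P$.
\STATE Return $L,U,P,Q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness and cost]\label{thm:main}
Let $h\ge r$ and $k=2h+2r$. Assume that $\rank A>r$ and $\min(m,n)\ge k^2$. Algorithm \ref{alg:lu} uses $\Oh(\nnz(A)+m+n)+\poly(k/(\eps\delta))$ operations. With probability at least $1-\delta$, it returns a lower triangular $L\in\R^{m\times k}$ and an upper triangular $U\in\R^{k\times n}$, both without zeros on the diagonal, such that
\[
\|LU-PAQ\|_F\le(1+\eps)\sqrt{\frac{h+1}{h-r+1}}\;\Delta_r,\qquad\nnz(L)+\nnz(U)\le3\nnz(A)+\Oh(rk^2/\eps).
\]
\end{theorem}

The bounds in the introduction follow by taking $h=r+\lceil r/\eps\rceil$ and rescaling $\eps$, or by taking $h=2r$ and $\eps=1/20$.

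\begin{proof}
Apply Lemma \ref{lem:sem}(b) to $A$ and then to $(AS'^T)^T$. Since $\Delta_r>0$, this gives $0<\mu\le\Delta_r$ with probability at least $1-2\delta_0$. Step 2 succeeds with probability at least $1-6\delta_0$. Assume that both events occur. In Step 5, $\det F$ and $\det G$ are monic polynomials in $\tau$ of degree $2r$. One of any $4r+1$ distinct trial values of $\tau$ is therefore suitable.

\emph{Error.} After Step 3, the product $LU$ consists of the blocks $W_1W_1^TT$, $A_{21}W_2W_2^T$ and $XY$. The first two are best rank $r$ approximations of $T$ and $A_{21}$. By \eqref{eq:super}, at this point
\[
\|LU-PAQ\|_F^2\le\Delta_r(T)^2+\Delta_r(A_{21})^2+(1+8\eta)\beta\Delta_r(A_{22})^2\le(1+8\eta)\beta\Delta_r^2 .
\]
Step 5 changes $LU$ by at most $\tau(\|L\|_F+\|U\|_F)+\tau^2\sqrt k\le\eta\Delta_r$ in the Frobenius norm. Step 6 only permutes the rows of $LU-PAQ$. The final error is at most $(1+5\eta)\sqrt\beta\,\Delta_r\le(1+\eps)\sqrt\beta\,\Delta_r$.

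\emph{Shape.} After Step 5, the leading $k\times k$ blocks of $L$ and $U$ are
\[
\begin{pmatrix}F&0\\ *&\tau I\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}G&*\\0&\tau I\end{pmatrix}.
\]
Step 6 replaces $F$ by $P_0FN=L_0$ and $G$ by $N^{-1}G=U_0$. These matrices are triangular and invertible, and the blocks $0$ and $\tau I$ do not change.

\emph{Sparsity.} The choice in Step 1 and the size condition give
\begin{equation}\label{eq:border}
\nnz(T)\le\frac km\nnz(A)\le\frac{\nnz(A)}k,\qquad\nnz(A_{21})\le\frac kn\nnz(A)\le\frac{\nnz(A)}k .
\end{equation}
Throughout the algorithm, the first $2r$ columns of $L$ are supported on the first $k$ rows and on the non-zero rows of $A_{21}$. Since $k\ge4r$, they hold at most $2rk+\nnz(A)/2$ non-zeros. The same bound holds for the first $2r$ rows of $U$. All other non-zeros lie in $X$, in $Y$ or on the diagonals, so Theorem \ref{thm:two} gives the stated total. The operations are counted in Section \ref{sec:cost}.
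\end{proof}

\begin{rem}
The assumption $\rank A>r$ only leaves room for the perturbation in Step 5. If $\rank A\le r$, any $\mu>0$ may be supplied in place of Step 4, and the error is then at most $\eta\mu$. The pivots can be very small, and no claim is made about floating point stability. Theorem \ref{thm:two} involves no perturbation.
\end{rem}

\subsection{Algorithm Complexity}\label{sec:cost}

Up to an additive $\Oh(m+n)+\poly(l)$, the steps have the following costs.
\begin{enumerate}
\item Counting non-zeros and selecting the border take $\Oh(\nnz(A))$.
\item Theorem \ref{thm:two} takes $\Oh(\nnz(A))$.
\item The two Gram matrices and the products with $W_1,W_2$ take $\Oh(k)$ operations per non-zero of $T$ and $A_{21}$. By \eqref{eq:border}, this is $\Oh(\nnz(A))$.
\item Forming the $l\times l$ matrix $SAS'^T$ takes $\Oh(\nnz(A))$.
\item The norms of $L$ and $U$ take $\Oh(\nnz(A))$, by the sparsity bound.
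\item Below row $k$, the updated columns of $L$ are computed as $A_{21}\big((0\ \ W_2)N\big)$, and $U$ is treated symmetrically. This takes $\Oh(r)$ operations per non-zero of the border, hence $\Oh(\nnz(A))$.
\end{enumerate}
Since $l=\Oh(k^2/(\eps^2\delta))$, the total is as stated in Theorem \ref{thm:main}. The part that depends on the size of $A$ is proportional to the time needed to read $A$ and write $P$ and $Q$.

\subsection{Factors of Width Exactly $r$}\label{sec:exact}

At width $r$ the factors may have to be dense (Theorem \ref{thm:threshold}). For fixed $\eps$, they can still be computed in nearly the time needed to write them. The proof combines known tools. It arranges two-sided sketching, as in \cite{CW,ACW}, so that every large dense product has the shape in Theorem \ref{thm:lr}.

\begin{theorem}\label{thm:exact}
Fix $\gamma>0$. For every $A\in\R^{m\times n}$ and $r\le\min(m,n)$, one can compute permutations $P,Q$ and triangular factors $L,U$ of width $r$ in
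\[
\Oh\big(\nnz(A)+(m+n)r^{1+\gamma}/\eps\big)+\poly(r/\eps)
\]
operations such that $\|LU-PAQ\|_F\le(1+\eps)\Delta_r$ with probability at least $0.9$.
\end{theorem}

\begin{proof}
In this proof $h=r$, $\delta_0=0.01$, $l=\ell(r)$, and $\eta$ is a small constant multiple of $\eps$. Take $S_1,S_2,S_3$ as in Lemma \ref{lem:one}. Let $D=AS_1^T$, and let $V$ hold $r$ leading right singular vectors of $S_2D$. Using Theorem \ref{thm:lev}, draw $R_1$ for $V$ and then $R_2$ for $S_3X$, where
\[
X^T=(R_1V)^\dagger R_1D^T,\qquad Y=(R_2S_3X)^\dagger R_2S_3A .
\]
Lemma \ref{lem:sem} for $S_1$ and $S_2$ gives $\|D-DVV^T\|_F^2\le(1+\Oh(\eta))\Delta_r^2$. By Theorem \ref{thm:lev}, a bound of the same form holds for $\|D-XV^T\|_F^2$, and hence for $\|D-XX^\dagger D\|_F^2$. By Lemma \ref{lem:sem}(b), the residual $E=A-XX^\dagger A$ then satisfies $\|E\|_F^2\le(1+\Oh(\eta))\Delta_r^2$.

Let $Y_0=(S_3X)^\dagger S_3A$. Lemma \ref{lem:sem}(a) gives $\|XY_0-XX^\dagger A\|_F^2\le\eta\|E\|_F^2$. Moreover,
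\[
\tfrac12\|X(Y-Y_0)\|_F^2\le\|S_3X(Y-Y_0)\|_F^2\le\eta\|S_3(XY_0-A)\|_F^2\le\eta\|S_3E\|_F^2\le100\eta\|E\|_F^2 .
\]
These four steps use, in order, Lemma \ref{lem:sem}(a), Theorem \ref{thm:lev} with the Pythagorean theorem, the optimality of $Y_0$, and Markov's inequality. Therefore
\[
\|A-XY\|_F^2=\|E\|_F^2+\|XY-XX^\dagger A\|_F^2\le(1+\Oh(\eta))\Delta_r^2 .
\]
Six events were used, each failing with probability at most $0.01$. As in \cite{ASA}, finish with the pivoted factorizations $PX=L_1U_1$ and $U_1YQ=\tilde LU$, and put $L=L_1\tilde L$.

Let $\mathcal M=(m+n)r^{1+\gamma/2}+\poly(r)$. Applying $S_1,S_2,S_3,R_1,R_2$ costs $\Oh(\nnz(A)+(m+n)q)+\poly(r/\eps)$, with $q$ as in Theorem \ref{thm:lev}. Each of $X$ and $Y$ is a sum of $\lceil q/r\rceil$ products of cost $\Oh(\mathcal M)$, by Theorem \ref{thm:lr}. For partial pivoting on a tall matrix with $r$ columns, factor the left half, update the right half by one such product, and factor the updated half \cite{BH}. The costs of the levels of this recursion decrease geometrically and sum to $\Oh(\mathcal M)$. The products $U_1Y$ and $L_1\tilde L$ also cost $\Oh(\mathcal M)$. Since $q/r=\Oh(r^{\gamma/2}/\eps)$, the bound follows.
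\end{proof}

\section{Lower Bounds}\label{sec:lower}

The lower bounds in this section hold for all products $XY$, triangular or not, regardless of how they are computed.

\subsection{Width below $2r$}

Theorem \ref{thm:two} with $h=r$ gives sparse factors of width $2r$ and error $\Oh(\sqrt r)\Delta_r$. With $h=\lfloor(1+c/2)r\rfloor$ and fixed $c>0$, it gives width at most $(2+c)r$ and error $\Oh(\Delta_r)$. The constant $2$ cannot be lowered. The proof uses a dimension count in the manner of Valiant's argument for the rigidity of generic matrices \cite{Val}.

\begin{theorem}\label{thm:threshold}
Let $r\le k<2r$, let $n=(w+1)r$ for an integer $w\ge1$, and let $K\ge1$ be arbitrary. There is an $n\times n$ matrix $A$ of rank $2r$, with $\nnz(A)\le2n+r^2$, such that every product of width $k$ with $\|A-XY\|_F\le K\Delta_r$ satisfies
\[
\nnz(X)+\nnz(Y)\ge(2r-k)^2w .
\]
For $k\le(2-c)r$, this is at least $c^2r(n-r)$.
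\end{theorem}

\begin{proof}
Put $t=2r-k$. Let $\mathcal S$ be the set of $r\times r$ matrices $X'Y'+N$, where $X'Y'$ has width $k$, $\nnz(X')+\nnz(Y')<t^2$ and $\rank N\le r-t$. The matrices of rank at most $r-t$ form a variety of dimension $r^2-t^2$. Hence $\mathcal S$ is semialgebraic of dimension less than $r^2$, and so is its closure \cite[Section 2.8]{BCR}. Fix an invertible $G$ outside this closure. For $\lambda>0$, define a matrix with $w+1$ block rows and block columns by
\[
A_\lambda=\begin{pmatrix}\lambda G^{-1}&I&\cdots&I\\I&0&\cdots&0\\\vdots&\vdots&&\vdots\\I&0&\cdots&0\end{pmatrix}.
\]
It has the required rank and sparsity. Replacing every zero block by $G/\lambda$ gives a matrix of rank $r$, so $\Delta_r(A_\lambda)\le w\|G\|_F/\lambda$.

Suppose that for every $\lambda$ some product $XY$ of width $k$ has error at most $K\Delta_r(A_\lambda)$ and fewer than $t^2w$ non-zeros in its factors. Let $X_0,\dots,X_w$ be the block rows of $X$ and $Y_0,\dots,Y_w$ the block columns of $Y$. For some $i\ge1$, depending on $\lambda$, we have $\nnz(X_i)+\nnz(Y_i)<t^2$. As $\lambda\to\infty$ the error tends to zero, and so
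\[
X_0Y_0/\lambda\to G^{-1},\qquad X_iY_0\to I,\qquad X_0Y_i\to I .
\]
The matrix $\left(\begin{smallmatrix}X_0Y_0&X_0Y_i\\X_iY_0&X_iY_i\end{smallmatrix}\right)$ has rank at most $k$, and its leading block is invertible for large $\lambda$. Its Schur complement $H=X_iY_i-X_iY_0(X_0Y_0)^{-1}X_0Y_i$ thus has rank at most $k-r=r-t$. Consequently
\[
(\lambda X_i)Y_i-\lambda H=X_iY_0\,(X_0Y_0/\lambda)^{-1}X_0Y_i
\]
lies in $\mathcal S$ and tends to $G$. This contradicts the choice of $G$.
\end{proof}

\subsection{High accuracy}

The width in Theorem \ref{thm:main} grows as $\eps$ decreases. Some growth is necessary. In the limit, the width multiplied by the ratio of output size to input size is $r^2$ up to logarithmic factors.

\begin{theorem}\label{thm:accuracy}
\begin{enumerate}
\item[(a)] For every $A$ and $1\le\phi\le r$, some product of width at most $5r^2/\phi$ satisfies $\|A-XY\|_F\le\Delta_r$ and $\nnz(X)+\nnz(Y)\le4\phi\nnz(A)$.
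\item[(b)] Let $r$ be sufficiently large and $1\le\phi\le r/\ln^3r$. There are matrices $A$ with arbitrarily many non-zeros such that every product with $\|A-XY\|_F\le(1+2^{-r})\Delta_r$ and $\nnz(X)\le\phi\nnz(A)$ has width $\Omega(r^2/(\phi\log^3r))$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $s=\lceil r/\phi\rceil$. In the submatrix of rows with at most $s$ non-zeros, keep the $rs$ columns of largest norm. In the remaining rows, take the columns with at most $s$ non-zeros there, and keep the $rs$ rows of largest norm of this second submatrix. Each kept part is the product of its non-zero columns, or rows, with a coordinate selection matrix. These factors hold at most $2\nnz(A)$ non-zeros in total.

What is left of $A$ has at most $\nnz(A)/s$ rows and at most $\nnz(A)/s$ columns. Dense factors of its best rank $r$ approximation hold at most $2\phi\nnz(A)$ entries. The total width is at most $2rs+r\le5r^2/\phi$. Lemma \ref{lem:light} and \eqref{eq:super} bound the error by $\Delta_r$.
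\end{proof}

For (b) we construct sparse rows whose dominant $r$-dimensional component is a random sign vector. The device that isolates this component, a signed mixture of noise operators on the cube, goes back to Pisier's estimate of the Rademacher projection \cite{Pis}.

\begin{proof}[Proof of (b)]
\emph{The rows.} Let $d=\lceil\log_2r\rceil$ and $s=\lfloor r/(96\phi\ln r)\rfloor\ge1$. Bernstein's inequality gives $|p'(0)|\le2d\max_{|\rho|\le1/2}|p(\rho)|$ for polynomials $p$ of degree at most $d$. By duality, the functional $p\mapsto p'(0)/(2d)$ on these polynomials is a finite convex combination of functionals $p\mapsto\pm p(\rho)$ with $|\rho|\le1/2$. So there is a finitely supported random pair $(\sigma,\rho)\in\{\pm1\}\times[-\frac12,\frac12]$ whose moments $c_i=\E\sigma\rho^i$ satisfy
\[
c_1=\frac1{2d},\qquad|c_i|\le\frac1r\quad(i\ne1).
\]
Indeed, the other moments of order at most $d$ vanish, and the higher ones are at most $2^{-d}$ in absolute value.

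Index the $n=2^r$ columns by $\{\pm1\}^r$. Choose $x$ uniformly from this cube. For $b=1,\dots,s$ independently, draw a copy $(\sigma_b,\rho_b)$ of the pair, and then a point $y_b$ of the cube with independent coordinates and mean $\rho_bx$. Put
\[
a=\sqrt n\sum_{b=1}^s\sigma_be_{y_b}.
\]
This vector has at most $s$ non-zeros, and $\|a\|_2^2\le s^2n$. For $H\subseteq\{1,\dots,r\}$, let $\chi_H(y)=\prod_{i\in H}y(i)$. The vectors $v_H=\chi_H/\sqrt n$ form an orthonormal basis, and
\[
\E[a\mid x]=s\sum_Hc_{|H|}\chi_H(x)v_H .
\]
Let $V=(v_{\{1\}},\dots,v_{\{r\}})$ and $g=s^2c_1^2$, and write $a=\sqrt g\,Vx+\xi$. Jensen's inequality gives
\begin{equation}\label{eq:signal}
\E\|V^Ta\|_2^2\ge gr .
\end{equation}
The summands of $a$ are independent given $x$, and each $y_b$ is uniform unconditionally. Hence $\E\operatorname{Cov}(a\mid x)\preceq sI$, and
\begin{equation}\label{eq:noise}
\E\xi\xi^T=\E\operatorname{Cov}(a\mid x)+s^2\sum_{|H|\ne1}c_{|H|}^2v_Hv_H^T\preceq2sI .
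\end{equation}

\emph{Sparse combinations capture little.} Let $Y$ be any matrix with $n$ columns and $k$ rows, where
\begin{equation}\label{eq:k}
k\le\frac{gr}{16s}=\frac{sr}{64d^2}.
\end{equation}
For $J\subseteq\{1,\dots,k\}$, let $\Pi_J$ be the orthogonal projection onto the span of the rows of $Y$ indexed by $J$. The matrix $\Pi_JV$ is a contraction of rank at most $|J|$. For a standard Gaussian vector $z$,
\[
\E_xe^{\|\Pi_JVx\|_2^2/4}=\E_z\E_xe^{z^T\Pi_JVx/\sqrt2}\le\E_ze^{\|V^T\Pi_Jz\|_2^2/4}\le2^{|J|/2}.
\]
Since $k\le r^2$, we have $\sum_J2^{|J|/2}r^{-3|J|}=(1+\sqrt2r^{-3})^k\le e$. Jensen's inequality now gives
\[
\E\max_J\big(\|\Pi_JVx\|_2^2-12|J|\ln r\big)\le4 .
\]
Define $f_Y(a)=\max_J(\|\Pi_Ja\|_2^2-24g|J|\ln r)$. We have $\|\Pi_Ja\|_2^2\le2g\|\Pi_JVx\|_2^2+2\|\Pi_{\{1,\dots,k\}}\xi\|_2^2$. With \eqref{eq:noise} and \eqref{eq:k}, this yields
\begin{equation}\label{eq:gain}
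\E f_Y(a)\le8g+4sk\le8g+gr/4 .
\end{equation}

\emph{The matrix.} The law of $a$ has finite support. On this support, $\|V^Ta\|_2^2$ and all the functions $f_Y$ take values in $[0,s^2n]$. Approximating the probabilities by rationals gives a matrix $A$, with $m$ rows, whose row averages differ from the expectations in \eqref{eq:signal} and \eqref{eq:gain} by at most $g$, for all $Y$ at once. Repeating the rows makes $\nnz(A)$ arbitrarily large.

If a row of $X$ has support $J$, the squared error in the corresponding row $a$ of $A$ is at least $\|a\|_2^2-\|\Pi_Ja\|_2^2$. When $\nnz(X)\le\phi\nnz(A)$, the average of $|J|$ over the rows is at most $\phi s$. Therefore
\[
\frac{\|A\|_F^2-\|A-XY\|_F^2}m\le9g+\frac{gr}4+24g\phi s\ln r\le9g+\frac{gr}2,
\qquad
\frac{\|A\|_F^2-\Delta_r^2}m\ge gr-g .
\]
Subtract the two bounds and use $\Delta_r^2\le ms^22^r$. For large $r$,
\[
\|A-XY\|_F^2-\Delta_r^2\ge\frac{mgr}4=\frac{ms^2r}{16d^2}>3ms^2\ge3\cdot2^{-r}\Delta_r^2 .
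\]
The error thus exceeds $(1+2^{-r})\Delta_r$. A product as in the statement must violate \eqref{eq:k}, so its width is $\Omega(r^2/(\phi\log^3r))$.
\end{proof}

\section*{Conclusion}

A low rank LU decomposition with relative error can have factors about as sparse as the matrix, and it can be computed in linear time up to a term that does not depend on the size of the matrix. The price is a width larger than $r$, and the lower bounds show that this price must be paid. Two gaps remain. At constant relative error, the threshold for sparsity is $2r$ for general factors, while for triangular factors it is only located between $2r$ and $4r$. The optimal width for intermediate $\eps$ is also not determined. All results concern exact arithmetic, and the algorithms have not been tested numerically.

\begin{thebibliography}{99}
\small
\bibitem{ASA} Y. Aizenbud, G. Shabat and A. Averbuch, \emph{Randomized LU decomposition using sparse projections}, arXiv:1601.04280, 2016.
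\bibitem{AG} D. Anderson and M. Gu, \emph{An efficient, sparsity-preserving, online algorithm for low-rank approximation}, ICML, 2017.
\bibitem{ACW} H. Avron, K. L. Clarkson and D. P. Woodruff, \emph{Sharper bounds for regularized data fitting}, APPROX/RANDOM, 2017.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BW} C. Boutsidis and D. P. Woodruff, \emph{Optimal CUR matrix decompositions}, STOC, 2014.
\bibitem{BH} J. R. Bunch and J. E. Hopcroft, \emph{Triangular factorization and inversion by fast matrix multiplication}, Math. Comp. 28 (1974).
\bibitem{CEMT} C. Cama\~no, E. N. Epperly, R. A. Meyer and J. A. Tropp, \emph{Faster linear algebra algorithms with structured random matrices}, arXiv:2508.21189, 2025.
\bibitem{CCKW} N. Chepurko, K. L. Clarkson, P. Kacham and D. P. Woodruff, \emph{Near-optimal algorithms for linear algebra in the current matrix multiplication time}, SODA, 2022; arXiv:2107.08090.
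\bibitem{CW} K. L. Clarkson and D. P. Woodruff, \emph{Low rank approximation and regression in input sparsity time}, STOC, 2013.
\bibitem{CEMMP} M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu, \emph{Dimensionality reduction for $k$-means clustering and low rank approximation}, STOC, 2015.
\bibitem{CMM} M. B. Cohen, C. Musco and C. Musco, \emph{Input sparsity time low-rank approximation via ridge leverage score sampling}, SODA, 2017.
\bibitem{DMM} P. Drineas, M. W. Mahoney and S. Muthukrishnan, \emph{Relative-error CUR matrix decompositions}, SIAM J. Matrix Anal. Appl. 30 (2008).
\bibitem{DMMS} P. Drineas, M. W. Mahoney, S. Muthukrishnan and T. Sarl\'os, \emph{Faster least squares approximation}, Numer. Math. 117 (2011).
\bibitem{GCD} L. Grigori, S. Cayrols and J. W. Demmel, \emph{Low rank approximation of a sparse matrix based on LU factorization with column and row tournament pivoting}, SIAM J. Sci. Comput. 40 (2018).
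\bibitem{GS} V. Guruswami and A. K. Sinop, \emph{Optimal column-based low-rank matrix reconstruction}, SODA, 2012.
\bibitem{Hei} D. Heidary, \emph{SparseStack is an optimal oblivious subspace embedding}, arXiv:2609.02978, 2026.
\bibitem{LD} X. S. Li and J. W. Demmel, \emph{Making sparse Gaussian elimination scalable by static pivoting}, Supercomputing, 1998.
\bibitem{LR} G. Lotti and F. Romani, \emph{On the asymptotic complexity of rectangular matrix multiplication}, Theoret. Comput. Sci. 23 (1983).
\bibitem{Mar} H. M. Markowitz, \emph{The elimination form of the inverse and its application to linear programming}, Management Sci. 3 (1957).
\bibitem{NN} J. Nelson and H. L. Nguyen, \emph{OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings}, FOCS, 2013.
\bibitem{Pis} G. Pisier, \emph{Un th\'eor\`eme sur les op\'erateurs lin\'eaires entre espaces de Banach qui se factorisent par un espace de Hilbert}, Ann. Sci. \'Ecole Norm. Sup. 13 (1980).
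\bibitem{Val} L. G. Valiant, \emph{Graph-theoretic arguments in low-level complexity}, MFCS, 1977.
\bibitem{Woo} D. P. Woodruff, \emph{Sketching as a tool for numerical linear algebra}, Found. Trends Theor. Comput. Sci. 10 (2014).
\bibitem{WY} D. P. Woodruff and T. Yasuda, \emph{Improved algorithms for low rank approximation from sparsity}, SODA, 2022.
\bibitem{YZ} R. Yuster and U. Zwick, \emph{Fast sparse matrix multiplication}, ACM Trans. Algorithms 1 (2005).
\bibitem{ZZS} Z. Zhang, H. Zha and H. Simon, \emph{Low-rank approximations with sparse factors I: basic algorithms and error analysis}, SIAM J. Matrix Anal. Appl. 23 (2002).
\end{thebibliography}

\end{document}
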